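# THE CRITICAL FRICTION OF THE REGULARIZED CONTINUOUS FLETCHER–REEVES METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Hajba's Tikhonov-regularized second-order model of the Fletcher–Reeves iteration for a smooth convex function that attains its minimum. The model has a friction $\gamma(t)$, a gain $\alpha(t)\ge0$ and a regularization parameter $\lambda(t)\ge 0$. We assume $\lambda\to0$ and $\int\alpha\lambda=\infty$, with no monotonicity, growth or derivative condition on $\alpha$ and $\lambda$. In a Hilbert space, all trajectories converge to the minimal norm solution if $\gamma$ is bounded and $\gamma\ge1$. In $\mathbb R^n$ they also converge if $\gamma(t)$ tends to a limit that is at least $1-c/(n^4\log 2n)$, where $c>0$ is an absolute constant. For every constant friction in $(0,1)$, a smooth periodic gain can produce unbounded trajectories in a sufficiently high dimension. Thus, for arbitrary gains, the critical friction is below 1 in each finite dimension and tends to 1 at a polynomial rate.

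*Mathematics Subject Classification.* 90C25, 65K05, 34D05.

*Key words and phrases.* Second-order differential equation; Tikhonov regularization; minimal norm solution; implicit Hessian damping; self-contracted curve.

## 1. Introduction

Let $H$ be a real Hilbert space with norm $|\cdot|$. Consider the problem
$$\min_{x\in H}f(x)\tag{1.1}$$
under the following assumption.

**(H1)** $f$ is convex and differentiable, $\nabla f$ is Lipschitz continuous on bounded sets, and the set $X_*$ of minimum points is nonempty.

We write $f_*=\min f$ and denote by $x_*$ the element of $X_*$ of minimal norm. As a regularized continuous version of the Fletcher–Reeves iteration, Hajba [8] introduced the system
$$\ddot x+\gamma(t)\dot x+\alpha(t)\big(\nabla f(x+\dot x)+\lambda(t)(x+\dot x)\big)=0,\qquad t\ge t_0.\tag{1.2}$$
His main result [8, Proposition 3.2] gives $x(t)\to x_*$ in $\mathbb R^n$. It requires a nonincreasing $\gamma$ with $\inf\gamma>1$, a bounded positive $\alpha$, an eventually convex $\lambda$ decreasing to zero, and a nonincreasing product $\alpha\lambda$ with infinite integral. It also requires
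$$\frac{\dot\alpha}{\alpha^2\lambda}\to0,\qquad\frac{\dot\lambda}{\alpha\lambda^2}\to0,\qquad\frac{\dot\lambda}{\alpha^2\lambda}\to0.\tag{1.3}$$

Selection of $x_*$ by a nonintegrable regularization parameter is known for the heavy ball [3] and for the gradient flow [5]. Evaluating the gradient at an extrapolated point, as in (1.2), is now called implicit Hessian damping. It has been combined with Tikhonov regularization in [1, 2, 10, 12]. Without extrapolation, Li, He and Xiao [11] recently reached the critical exponents for power-law coefficients. These second-order results use coefficients of a prescribed form, or impose monotonicity or growth conditions on them.

In this article we ask how much friction makes all such conditions on $\alpha$ and $\lambda$ unnecessary. We assume only the following.

**(H2)** $\alpha\ge0$ is locally integrable, $\lambda\ge0$ is bounded and measurable, $\lambda(t)\to0$, and $\int_{t_0}^\infty\alpha\lambda\,dt=\infty$.

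Under (H1) and (H2) we prove convergence to $x_*$ in three cases:

- in any $H$, for bounded measurable $\gamma\ge1$ (Proposition 3.2);
- in $\mathbb R^n$, for bounded measurable $\gamma$ having a limit at least $1-c/(n^4\log 2n)$ (Proposition 3.3);
- in $\mathbb R^n$, for constant $\gamma>1/2$ and separable or quadratic $f$ (Proposition 3.4).

Proposition 4.1 gives divergent examples. Define the *critical friction* $\gamma_*(H)$ as the supremum of the constants $\gamma>0$ for which some $f,\alpha,\lambda$ satisfying (H1) and (H2) admit a trajectory not converging to $x_*$. We obtain
$$\gamma_*(\mathbb R)=\frac12,\qquad\frac{c}{n^4\log 2n}\le1-\gamma_*(\mathbb R^n)\le\frac{2\log n}{n}\quad(n\ge2),\qquad\gamma_*(H)=1\quad(\dim H=\infty).\tag{1.4}$$

For $\gamma\equiv1$, the point $x+\dot x$ follows a rescaled regularized gradient flow. That case is essentially contained in [5] and [2]. Our main contribution concerns $\gamma<1$, where we use the geometry of steepest descent curves [6, 7, 13].

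## 2. The second-order model and descent pairs

The friction $\gamma$ is always bounded and measurable. Put $v=\dot x$, $y=x+v$ and $\mu=\alpha\lambda$. Then (1.2) becomes
$$\dot x=y-x,\qquad\dot y=(1-\gamma)\dot x-\alpha\nabla f(y)-\mu y.\tag{2.1}$$
A *trajectory* is a locally absolutely continuous solution of (2.1). Thus $x$ pursues $y$, while $y$ descends along $f$ and, if $\gamma<1$, is pushed away from $x$.

We now express this structure in a form that does not depend on the time parameter. In the rest of this section $H=\mathbb R^n$.

**Definition 2.1.** Let $0\le\varepsilon\le1/4$, let $x,y:I=[a,b]\to\mathbb R^n$ be absolutely continuous, and put $v=y-x$. We call $(x,y)$ an *$\varepsilon$-descent pair with error* $e\in L^1$ if there are $g\in L^1$ and a lower semicontinuous $\phi:\mathbb R^n\to\mathbb R$ such that:

- **(D1)** $\langle\dot x,v\rangle=|\dot x||v|$ and $\dot y=\varepsilon\dot x-g+e$ almost everywhere;
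- **(D2)** $\langle g,y-w\rangle\ge0$ almost everywhere on $J$, whenever $w$ is below a compact interval $J\subset I$.

Here $w$ is *below* $J$ if $w\in y(I)$ and $\phi(w)\le\phi(y(t))$ for all $t\in J$.

Restrictions to subintervals are again descent pairs. Fix an integrable majorant $\bar e\ge|e|$. For an interval $J\subset I$ set
$$d(J)=\operatorname{diam}y(J),\qquad D(J)=\operatorname{diam}\big(x(J)\cup y(J)\big),\qquad E(J)=\int_J\bar e,$$
$$q(J)=\int_J|v||\dot x|,\qquad\rho(J)=D(J)+\sqrt n\,E(J).$$

**Lemma 2.2.** *Let $J=[s,t]\subset I$. With $d,D,E,q$ evaluated at $J$ unless indicated otherwise, the following hold.*

(a) *Suppose $r>0$ and $|y-y(s)|\le\max\{r,|v|/2\}$ on $J$. Then $\max\{|x-y(s)|,r\}$ is nonincreasing on $J$, and*
$$\int_{J\cap\{|v|>2r\}}|\dot x|\le3|v(s)|.$$
*Consequently, one always has $|x-y(s)|\le\max\{|v(s)|,\max_J|y-y(s)|\}$ on $J$, and $D\le2\max\{|v(s)|,d\}$.*

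(b) *If $w$ is below $J$, then $|y(t)-w|\le|y(s)-w|+2E+2\varepsilon D+\sqrt{2\varepsilon(D^2+q)}$.*

(c) *If $y(s)$ is below $J$, then $d^2\le16\varepsilon q+32E^2$.*

(d) *If $w$ is below $J$, then $\int_J\langle g,y-w\rangle\le\rho(I)^2+\varepsilon q(I)$.*

*Proof.* (a) Put $p=y(s)$. Where $v\ne0$ we have $\dot x=|\dot x|v/|v|$. If $|x-p|>|y-p|$, then $\langle v,x-p\rangle<0$, so $\frac{d}{dt}|x-p|\le0$. If $v\ne0$ and $|y-p|\le|v|/2$, then
$$\langle v,x-p\rangle\le-|v|^2/2,\qquad |v|/2\le|x-p|\le3|v|/2,$$
so $\frac d{dt}|x-p|\le-|\dot x|/3$. One of these cases occurs whenever $|x-p|>r$. When $|v|>2r$, the second case occurs and $|x-p|>r$. Integration proves the first two assertions. The others follow on letting $r\downarrow\max_J|y-p|$.

For the remaining parts, (D1) gives
$$\frac d{dt}\big(|y-w|^2-\varepsilon|x-w|^2\big)=2\varepsilon|v||\dot x|+2\langle e-g,y-w\rangle.\tag{2.2}$$
Integration over $J$ proves (d).

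Let $w$ be below $J$, and let $M=\max_J|y-w|$ be attained at $t'$. By (2.2) and (D2),
$$M^2\le|y(s)-w|^2+\varepsilon\big[|x(t')-w|^2-|x(s)-w|^2\big]+2\varepsilon q+2ME.$$
The bracket is at most $2D(M+D)$, and solving the quadratic inequality gives (b). If $w=y(s)$, the bracket is at most $M^2$ by (a). Using $\varepsilon\le1/4$ and $2ME\le M^2/4+4E^2$, we get $M^2\le4\varepsilon q+8E^2$. Since $d\le2M$, this proves (c). □

The next lemma is a perturbed form of the length bound for self-contracted curves [6, 13]. The use of nearly acute secants and a finite net of directions comes from [6, 7]. Put $C_n=780\,n^{3/2}(9\sqrt n)^n$.

**Lemma 2.3.** *Let $G(J)$ be the integral over $J$ of a fixed nonnegative integrable function, and put $\Theta(J)=d(J)/(30n)+G(J)$. Let $\tau_0<\dots<\tau_N$ lie in $I$. Suppose that for each $J=[\tau_i,\tau_j]$ with $i<j$, each $w$ below $J$, and all $s\le t$ in $J$,*
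$$|y(t)-w|\le|y(s)-w|+\Theta(J).\tag{2.3}$$
*Then $\sum_{i<N}d([\tau_i,\tau_{i+1}])\le C_n\big(d(I)+G(I)\big)$.*

*Proof.* Fix $i<N$ and translate so that $y(\tau_i)=0$. For $j>i$ put $J_j=[\tau_i,\tau_j]$ and $y_j=y(\tau_j)$. Let $w_j$ minimize $\phi$ on $y(J_j)$. By (2.3), $|y_j-w_j|\le\Theta(J_j)$, and $|y-w_j|\le|y_j|+2\Theta(J_j)$ on $J_j$. Hence $d(J_j)\le2|y_j|+4\Theta(J_j)$, which implies
$$d(J_j)\le3|y_j|+5G(J_j).\tag{2.4}$$

Call $j$ *good* if $G(J_j)<|y_j|/(30n)$. For good $j$ we have $\Theta(J_j)\le|y_j|/(6n)$, and we put $\xi_j=y_j/|y_j|$. Let $j\le k$ be good. Then $w_k\neq0$, and $\omega=w_k/|w_k|$ satisfies $|\omega-\xi_k|\le1/(3n)$. Since $w_k$ is below $J_j$,
$$|w_k|-\langle y_j,\omega\rangle\le|y_j-w_k|\le|w_k|+|y_j|/(6n).$$
Therefore $\langle\xi_j,\xi_k\rangle\ge-1/(2n)$.

By Carathéodory's theorem, every point of the convex hull of the $\xi_j$ has squared norm at least
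$$\Big(1+\frac1{2n}\Big)\frac1{n+1}-\frac1{2n}\ge\frac1{4n}.$$
The direction of the point of this hull nearest to the origin thus has scalar product at least $1/(2\sqrt n)$ with every $\xi_j$.

Let $\mathcal U$ be a fixed $1/(4\sqrt n)$-net of the unit sphere with at most $(9\sqrt n)^n$ elements. Some $u\in\mathcal U$ satisfies $\langle u,\xi_j\rangle\ge1/(4\sqrt n)$ for all good $j$. If $j$ is not good, then $60nG(J_j)\ge2|y_j|$. So, by (2.4), the function $\psi_u(t)=\langle u,y(t)\rangle+65nG([a,t])$ satisfies
$$\psi_u(\tau_j)-\psi_u(\tau_i)\ge\frac{|y_j|}{4\sqrt n}+5nG(J_j)\ge\frac{d([\tau_i,\tau_{i+1}])}{12\sqrt n}\qquad\text{for all }j>i.$$
Group the indices $i$ according to $u$. Within a group, take for $j$ the next index of the group, or $N$ for its last index. The left sides telescope to at most $d(I)+65nG(I)$. Summing over $u$ proves the lemma. □

If $w$ is below $J$, then $\frac d{dt}|y-w|\le|\dot x|+|e|$ almost everywhere on $J$. Applying Lemma 2.3 to arbitrary partitions therefore gives
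$$\int_I|\dot y|\le C_n\Big(d(I)+\int_I(|\dot x|+|e|)\Big).\tag{2.5}$$

The following estimate is our main tool. Although $C_n$ is very large, the bound for $q$ is polynomial in $n$.

**Lemma 2.4.** *There is an absolute constant $A\ge10^7$ with the following property. Put*
$$K_n=An^2\log 2n,\qquad\varepsilon_n=\frac1{An^2K_n},\qquad L_n=51C_n.$$
*Every $\varepsilon$-descent pair in $\mathbb R^n$ with $\varepsilon\le\varepsilon_n$ satisfies*
$$q(I)\le K_n\rho(I)^2,\qquad\int_{\{v\ne0\}}|\dot x|\le L_n\rho(I).\tag{2.6}$$

*Proof.* Write $K=K_n$ and $\rho=\rho(I)$. We may assume $\rho>0$. Note that $\sqrt{\varepsilon K}\le1/(3000n)$. The letter $C$ denotes absolute constants independent of $A$. In Steps 1–3 we prove (2.6) under the provisional assumption
$$q(J)\le4K\rho(J)^2\quad\text{for all intervals }J\subset I.\tag{2.7}$$
Step 4 removes this assumption.

*Step 1: the length.* Fix $r>0$ and put $\tau_0=a$. Let $\tau_{i+1}$ be the first $t>\tau_i$ with $|y(t)-y(\tau_i)|=\max\{r,|v(t)|/2\}$. By uniform continuity the construction stops at some $\tau_N$. With $d_i=d([\tau_i,\tau_{i+1}])$ we have $|v(\tau_{i+1})|\le2d_i$. Lemma 2.2(a), applied to these intervals and to $[\tau_N,b]$, gives
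$$\int_{\{|v|>2r\}}|\dot x|\le3\rho+6\sum_id_i.$$

Call $i\ge1$ *retained* if $d_i\ge d_{i-1}/2$. The other indices $i\ge1$ contribute at most half of $\sum_i d_i$. Hence $\sum_id_i\le2\rho+2\sum_{\rm retained}d_i$.

Let $i$ be retained and $J=[\tau_i,t]$ with $t\ge\tau_{i+1}$. Then $|v(\tau_i)|\le4d_i$, so $\rho(J)\le8d(J)+\sqrt nE(J)$. By (2.7), the error term in Lemma 2.2(b), on any subinterval of $J$, is at most
$$2E(J)+6\sqrt{\varepsilon K}\rho(J)\le\frac{d(J)}{30n}+3E(J).$$
Apply Lemma 2.3 with $G=3E$ to the retained times together with $b$. This gives $\sum_{\rm retained}d_i\le3C_n\rho$. Letting $r\to0$ proves the second inequality in (2.6).

*Step 2: one scale of $|v|$.* Call $t$ a *record* if $y(t)$ is below $[a,t]$. The records form a closed set containing $a$. Let $w(t)$ be the value of $y$ at the last record in $[a,t]$. Every minimum point of $\phi\circ y$ on $[a,t]$ is a record, so $w(t)$ is below $[a,t]$.

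Call the components of the complement of the record set *excursions*. They are relatively open in $I$. Apply Lemma 2.2(c) from the left endpoint of each excursion, use continuity at its right endpoint, and sum. This gives
$$\sum_{J\text{ excursion}}d(J)^2\le16\varepsilon q(I)+32E(I)^2.\tag{2.8}$$

Put $\kappa=1/(36\sqrt n)$ and fix $0<r\le\rho$. Call an excursion $J$ *large* if $d(J)>\kappa r$, and let $N_r$ be the number of large excursions. Outside them, $|y(t)-w(t)|\le\kappa r$. Let $\Omega_r$ be the set of times outside the large excursions at which $r<|v|\le2r$. We claim that
$$\int_{\Omega_r}|v||\dot x|\le Cn\rho^2+12r^2N_r.\tag{2.9}$$

Cover $\Omega_r$ by finitely many intervals $[s_i,s_i']$ as follows. Put $s_1=\inf\Omega_r$. Let $s_i'$ be the first time after $s_i$ at which $|y-y(s_i)|=r/2$, and put $s_{i+1}=\inf(\Omega_r\cap[s_i',b])$. Stop if the set in question is empty. If $s_i'$ does not exist, finish with the incomplete interval $[s_i,b]$.

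Since $|v(s_i)|\le2r$, Lemma 2.2(a) shows that each interval contributes at most $12r^2$ to the integral in (2.9). It also shows that $|x-y(s_i)|\le2r$ on that interval.

No $s_i$ lies in a large excursion, so each large excursion contains at most one $s_i'$. Discard these indices and the incomplete interval, and let $M$ intervals remain. It suffices to prove $Mr^2\le Cn\rho^2$. For the remaining indices put
$$\Delta_i=y(s_i')-y(s_i),\qquad p_i=\int_{s_i}^{s_i'}(e-g),\qquad u_i=w(s_i')-w(s_i).$$
Then $|\Delta_i|=r/2$, $|p_i-\Delta_i|\le4\varepsilon r\le\kappa r$, and $|u_i-\Delta_i|\le2\kappa r$.

Both $w(s_k)$ and $w(s_k')$ are below $[a,s_k]$. Hence, almost everywhere on $[a,s_k]$,
$$|\langle g,u_k\rangle|\le\langle g,y-w(s_k)\rangle+\langle g,y-w(s_k')\rangle.$$
By (2.7), $\varepsilon q(I)\le\rho^2$. Lemma 2.2(d) now gives
$$\sum_{i<k}|\langle p_i,u_k\rangle|\le4\rho^2+E(I)|u_k|\le5\rho^2.\tag{2.10}$$

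Set $c_{ik}=4\langle\Delta_i,\Delta_k\rangle/r^2$ and $b_{ik}=4|\langle p_i,u_k\rangle|/r^2$. We have $|c_{ik}|\le1$ and $|c_{ik}|\le b_{ik}+12\kappa$. Distinguishing whether $|c_{ik}|\le24\kappa$ or not, we obtain
$$c_{ik}^2\le(24\kappa)^2+2b_{ik}\le\frac1{2n}+2b_{ik}.$$
The Gram matrix $(c_{ik})$ has trace $M$ and rank at most $n$. The Cauchy–Schwarz inequality for its eigenvalues, together with (2.10), yields
$$\frac{M^2}n\le\sum_{i,k}c_{ik}^2\le M+\frac{M^2}{2n}+\frac{80M\rho^2}{r^2}.$$
Thus $Mr^2\le162n\rho^2$, which proves (2.9).

*Step 3: summation over the scales.* Let $r_j=2^{-j}\rho$ and $j_0=\lceil\log_2L_n\rceil\le Cn\log2n$. Since $|v|\le\rho$, the times in $I$ fall into three classes.

The times with $|v|\le r_{j_0}$ contribute at most $\rho^2$ to $q(I)$, by Step 1.

The sets $\Omega_{r_1},\dots,\Omega_{r_{j_0}}$ contribute, by (2.9), at most
$$Cnj_0\rho^2+12\sum_{J\text{ excursion}}\ \sum_{j:\,\kappa r_j<d(J)}r_j^2\le Cnj_0\rho^2+Cn\sum_{J\text{ excursion}}d(J)^2.$$

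Every other time lies in an excursion $J$ and satisfies $|v|\le2d(J)/\kappa$. Let $J'$ be the part of $\overline J$ that starts when this inequality first holds. Lemma 2.2(a) gives $D(J')\le4d(J)/\kappa$. Hence (2.7) gives $q(J')\le CKn\big(d(J)^2+E(J)^2\big)$.

Adding these contributions and using (2.8), we find an absolute constant $B$, independent of $A$, such that
$$q(I)\le B\big(nj_0\rho^2+Kn\varepsilon q(I)+KnE(I)^2\big).$$
If $A\ge2B$, the middle term can be absorbed, and
$$q(I)\le2Bnj_0\rho^2+2BKnE(I)^2.$$
The same estimate holds for each subinterval. Split $I$ into $m=\lceil4B\rceil$ intervals with equal values of $E$, and add the estimates. Since $nE(I)^2\le\rho^2$, we get
$$q(I)\le2mBnj_0\rho^2+\tfrac12K\rho^2\le K\rho^2,$$
provided that $A$ is a sufficiently large absolute constant.

*Step 4: removal of (2.7).* Let $\rho_\nu$ be defined with the majorant $\bar e+\nu|\dot x|$. For every $J$,
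$$q(J)\le D(J)\int_J|\dot x|\le K\rho_1(J)^2.$$
If $q\le K\rho_\nu^2$ on all subintervals, then $q\le4K\rho_{\nu/2}^2$ on all subintervals. Steps 1–3 improve this to $q\le K\rho_{\nu/2}^2$. Iterating and letting $\nu\to0$, we obtain $q(J)\le K\rho(J)^2$ for every $J$. In particular (2.7) holds. □

## 3. Convergence theorems for the regularized model

For $\lambda>0$ let $x_\lambda$ minimize $F_\lambda=f+\frac\lambda2|\cdot|^2$. We use the classical facts that $|x_\lambda|\le|x_*|$ and that $x_\lambda\to x_*$ in norm as $\lambda\to0$; see [2, Lemma 1]. Put $\delta(t)=|x_*|^2-|x_{\lambda(t)}|^2$, with $\delta(t)=0$ when $\lambda(t)=0$. Then $0\le\delta\le|x_*|^2$ and $\delta(t)\to0$.

Along a trajectory, write $U=|x-x_*|^2$ and $V=|y-x_*|^2$. As in [5], we measure distances to $x_*$ itself, which avoids differentiating $\lambda$.

**Lemma 3.1.** *Under* (H1) *and* (H2), *every initial value determines a unique trajectory on $[t_0,\infty)$. Almost everywhere,*
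$$\dot U=V-U-|v|^2,\qquad\dot V\le(1-\gamma)(V-U+|v|^2)-\mu(V-\delta).\tag{3.1}$$

*Proof.* For $\lambda>0$, strong convexity gives
$$\langle\nabla F_\lambda(y),y-x_*\rangle\ge F_\lambda(x_\lambda)-F_\lambda(x_*)+\tfrac\lambda2V\ge\tfrac\lambda2(V-\delta).\tag{3.2}$$
The inequality between the outer terms also holds for $\lambda=0$. Since $2\langle v,y-x_*\rangle=V-U+|v|^2$, we obtain (3.1) from (2.1).

Local existence and uniqueness follow from the Cauchy–Lipschitz theorem with integrable coefficients. By (3.1), $\dot U+\dot V\le C(U+V)+\mu|x_*|^2$, with $C$ depending on $\sup|\gamma|$. The solution is therefore bounded on finite intervals, and its derivative is integrable there. Hence it extends to $[t_0,\infty)$. □

### 3.1. Friction at least one

**Proposition 3.2.** *Assume* (H1) *and* (H2). *Let $\gamma$ be bounded and measurable, with $\gamma(t)\ge1$ for all large $t$. Then, for every trajectory of* (1.2),

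1. *$|x(t)-x_*|\to0$ and $f(x(t))\to f_*$;*
2. *$|\dot x(t)|\to0$;*
3. *if $\alpha$ is bounded, the acceleration $\ddot x(t)$ given by* (1.2) *tends to zero.*

*Proof.* Fix $\eta>0$ and put $\Gamma=\sup\gamma$. Choose $t_1$ so that $\gamma\ge1$ and $\delta\le\eta$ on $[t_1,\infty)$. There,
$$\dot U\le V-U,\qquad\dot V\le(\gamma-1)(U-V)-\mu(V-\eta).$$
Thus $m=\max\{U,V,\eta\}$ is nonincreasing.

Fix $s\ge t_1$. The functions $P=m(s)-U$ and $Q=m(s)-V$ are nonnegative on $[s,\infty)$ and satisfy
$$\dot P\ge Q-P,\qquad\dot Q\ge-(\Gamma+\mu)Q+\mu\,(m(s)-\eta).$$
Put $\omega(s)=1-\exp(-\int_s^{s+1}\mu)$. The second inequality gives $Q\ge e^{-2\Gamma}\omega(s)(m(s)-\eta)$ on $[s+1,s+2]$. By the first, $P(s+2)$ is at least half of this bound. Hence
$$m(s+2)-\eta\le\big(1-\tfrac12e^{-2\Gamma}\omega(s)\big)(m(s)-\eta).$$
Since $\int\mu=\infty$, the series $\sum_j\omega(t_1+j)$ diverges along the even or the odd indices. Therefore $m(t)\to\eta$. As $\eta$ is arbitrary, $x$ and $y$ tend to $x_*$. This proves 1 and 2, and 3 follows from (1.2). □

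### 3.2. Friction below one

**Proposition 3.3.** *Let $H=\mathbb R^n$ and assume* (H1) *and* (H2). *Let $\gamma$ be bounded and measurable, and suppose that*
$$\gamma(t)\to\gamma_\infty\ge1-\varepsilon_n,\qquad\varepsilon_n=\frac1{A^2n^4\log 2n}.$$
*Then all conclusions of Proposition 3.2 hold.*

*Proof.* By Proposition 3.2 we may assume $\gamma_\infty=1-\varepsilon$ with $0\le\varepsilon\le\varepsilon_n$. Put $\zeta=|\gamma-\gamma_\infty|$. Choose $t_1$ so that $\sqrt nL_n\zeta\le10^{-3}$ on $[t_1,\infty)$. By convexity, a trajectory is an $\varepsilon$-descent pair on each compact interval, with
$$\phi=f,\qquad g=\alpha\nabla f(y),\qquad e=(\gamma_\infty-\gamma)v-\mu y.$$
We take $\bar e=|e|$. Here $\dot x=v$, so $q(I)=\int_I|v|^2$.

*Step 1: estimates on one interval.* Let $I=[s,t]\subset[t_1,\infty)$ satisfy $\int_I\mu\le1$, and suppose $U,V\le R^2$ on $I$. By Lemma 2.4,
$$\rho(I)\le2R+10^{-3}\rho(I)+\sqrt n(R+|x_*|),$$
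and hence
$$\rho(I)\le4\sqrt n(R+|x_*|).\tag{3.3}$$

Suppose also that $\delta\le R^2/4$ on $I$, and that either $V(s)\le R^2/2$ or $\int_I\mu=1$. We claim that
$$V(t)\le\big(\tfrac34+\varepsilon\big)R^2+2\varepsilon q(I)+2R\int_I\zeta|v|.\tag{3.4}$$
Indeed, (3.1) gives
$$\frac d{dt}(V-\varepsilon U)\le2\varepsilon|v|^2+2R\zeta|v|-\mu(V-\delta).$$
If $V\le R^2/2$ somewhere in $I$, integrate from the last such time; after it, $V\ge\delta$. Otherwise integrate over $I$ and use $\int_I\mu(V-\delta)\ge R^2/4$. Both cases give (3.4).

*Step 2: boundedness.* Choose $R>2|x_*|$ with $U(t_1),V(t_1)\le R^2/2$. Suppose that $V$ reaches $R^2$ at a first time $t>t_1$. Since $\dot U\le V-U$, we have $U\le R^2$ on $[t_1,t]$.

Let $s\ge t_1$ be smallest with $\int_s^t\mu\le1$. Step 1 applies to $I=[s,t]$, and $\rho(I)\le6\sqrt nR$. By (3.4) and Lemma 2.4,
$$R^2\le\big(\tfrac34+\varepsilon+72n\varepsilon K_n+0.012\big)R^2<R^2.$$
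This contradiction shows that the trajectory is bounded.

*Step 3: a limiting pair.* Suppose that $R_0^2=\limsup V>0$, and put $R=1.1R_0$. Since $\limsup U\le R_0^2$, eventually $U,V\le R^2$ and $\delta\le R^2/4$. Choose intervals $I_k=[a_k,b_k]$ with
$$a_k\to\infty,\qquad\int_{I_k}\mu=1,\qquad V(b_k)\to R_0^2.$$
The bound (3.3) is no longer sufficient, because $|x_*|$ may be much larger than $R$. We show that in the limit the regularization term becomes part of the descent term $g$.

By (3.3), (2.6), (2.5) and (2.1), the integrals over $I_k$ of
$$(b_k-a_k)^{-1}+|\dot x|+|\dot y|+\alpha|\nabla f(y)|+\mu$$
are bounded uniformly in $k$. In particular $\int_{I_k}\zeta|v|\to0$. Let $\sigma_k:I_k\to[0,1]$ be the normalized primitive of the displayed function. Compose the four functions
$$x(t),\qquad y(t),\qquad\int_{a_k}^t\alpha\nabla f(y),\qquad\int_{a_k}^t\mu$$
with $\sigma_k^{-1}$, and call the results $X_k,Y_k,P_k,M_k$. They are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge uniformly to Lipschitz functions $X,Y,P,M$, and their derivatives converge weak-* in $L^\infty$. From (2.1),
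$$Y'=\varepsilon X'-P'-M'Y,\qquad M'\ge0.$$
By weak lower semicontinuity,
$$\int_0^1|X'||Y-X|\le\lim_kq(I_k)=\lim_k\int_0^1\langle X_k',Y_k-X_k\rangle=\int_0^1\langle X',Y-X\rangle.$$
The reverse inequality holds pointwise. Thus $(X,Y)$ satisfies (D1) with $g=P'+M'Y$ and $e=0$, and its quantity $q$ equals $\lim q(I_k)$.

Suppose $J\subset[0,1]$ is a compact interval with $Y(J)\cap X_*=\emptyset$. Then $|\nabla f(Y_k)|$ is bounded away from zero on $J$ for large $k$. Consequently,
$$\limsup_k\int_{\sigma_k^{-1}(J)}\alpha<\infty.\tag{3.5}$$
Since $\lambda\to0$, the function $M$ is constant on $J$. Hence $M'=0$ almost everywhere on $\{Y\notin X_*\}$.

We now verify (D2) for the lower semicontinuous function
$$\phi(u)=\begin{cases}f(u)-f_*,&u\notin X_*,\\-1/(1+|u|),&u\in X_*.\end{cases}$$
Let $w$ be below a compact interval $J$. At points of $J$ where $Y\in X_*$ we have $|w|\le|Y|$. Therefore $M'\langle Y,Y-w\rangle\ge0$ almost everywhere on $J$. For any interval $J'\subset J$, convexity gives
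$$\int_{J'}\langle P_k',Y_k-w\rangle\ge\int_{\sigma_k^{-1}(J')}\alpha\,\big(f(y)-f(w)\big).$$
If $w\in X_*$, the right side is nonnegative. If $w\notin X_*$, then $f(Y)\ge f(w)>f_*$ on $J$. In that case the right side has nonnegative lower limit, by (3.5) and uniform convergence. Hence $\langle P',Y-w\rangle\ge0$ almost everywhere on $J$, and (D2) holds.

*Step 4: conclusion.* The limiting pair has zero error and lies in a ball of radius $R$. Lemma 2.4 gives $\lim q(I_k)\le4K_nR^2$. Passing to the limit in (3.4), we obtain
$$R_0^2\le\big(\tfrac34+\varepsilon+8\varepsilon K_n\big)R^2\le0.76\cdot1.21\,R_0^2<R_0^2,$$
a contradiction. Thus $V\to0$, and $U\to0$ follows from $\dot U\le V-U$. The conclusions follow as before. □

When the coordinates decouple, much less friction is needed.

**Proposition 3.4.** *Let $H=\mathbb R^n$ and assume* (H1) *and* (H2). *Suppose that $f(x)=\sum_if_i(x_i)$ in some orthonormal basis, as is the case when $n=1$ or $f$ is quadratic. Then the conclusions of Proposition 3.2 hold for every constant $\gamma>1/2$.*

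*Proof.* It suffices to treat $n=1$ and $\gamma<1$. Put $h=(1-\gamma)/\gamma<1$, $X=x-x_*$ and $Z=X+v/\gamma$. Then
$$\dot X=\gamma(Z-X),\qquad\gamma\dot Z=-\alpha\big(f'(y)+\lambda y\big),\qquad y-x_*=\gamma(Z+hX).$$
Fix $\eta>0$ and consider times so large that $\delta\le\gamma^2\eta^2/2$. Whenever $|Z|\ge h|X|+\eta$, the number $y-x_*$ has the sign of $Z$ and modulus at least $\gamma\eta$. At such times (3.2) gives $\frac d{dt}|Z|\le-\mu\eta/4$.

It follows that $\max\{|X|,|Z|,\eta/(1-h)\}$ is eventually nonincreasing, so $X$ and $Z$ are bounded. Since $\int\mu=\infty$, it also follows that $\limsup|Z|\le h\limsup|X|+\eta$. The first equation gives $\limsup|X|\le\limsup|Z|$. As $h<1$ and $\eta$ is arbitrary, $X$ and $Z$ tend to zero. □

## 4. Analysis and comparison of the results

### 4.1. Existence of destabilizing parameters

The following construction uses nested cones along a chain of circular arcs. This device is borrowed from Hundal's example for alternating projections [9]; see also Baillon's example for the gradient flow [4]. Here the overshoot caused by $\gamma<1$ amplifies each rotation, and the chain is closed into a cycle.

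**Proposition 4.1.** *Let $\gamma\in(0,1)$ be constant and put $h=(1-\gamma)/\gamma$. Suppose that either $n=1$ and $h>1$, or*
$$n\ge2\quad\text{and}\quad h(1+2h)^{n/2}>1.\tag{4.1}$$
*Then there are a strongly convex $f:\mathbb R^n\to\mathbb R$ with globally Lipschitz gradient and a smooth positive periodic $\alpha$ with the following property. For every bounded measurable $\lambda\ge0$ tending to zero, a nonempty open set of initial values gives unbounded trajectories of* (1.2).

*Proof.* We first treat $n\ge2$.

*Step 1: the cones.* Let $e_1,\dots,e_n$ be an orthonormal basis, and put $e_0=-e_n$. For $0\le k<n$ define $c_k(s)=\cos s\,e_k+\sin s\,e_{k+1}$.

For an integer $m\ge1$, choose $\omega\in(0,\pi/2)$ with $\chi\cos\omega=1-\gamma$, where $\chi=\cos^m(\omega/m)$. Put
$$\beta=\frac{\chi\sin\omega}{\gamma}=\frac{\sqrt{\chi^2-(1-\gamma)^2}}{\gamma}.$$
As $m\to\infty$, we have $\chi\to1$ and $\beta\to\sqrt{1+2h}$. By (4.1) we can fix $m$ with $h\beta^n>1$.

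List the vectors
$$c_0(0),c_0(\omega/m),\dots,c_0(\omega),\ c_1(0),c_1(\omega/m),\dots,c_{n-1}(\omega),\ e_n$$
as $u_1,\dots,u_{N-1}$. Let $\mathcal C_j$ be the convex cone generated by $u_j,\dots,u_{N-1}$, and put $\mathcal C_0=\mathbb R^n$ and $\mathcal C_N=\{0\}$. Let $P_j$ be the projection onto $\mathcal C_j$.

If $u_{j-1}=c_k(s-\omega/m)$ and $u_j=c_k(s)$, then
$$u_{j-1}-\cos(\omega/m)u_j=-\sin(\omega/m)c_k'(s).$$
The vector $c_k'(s)$ is orthogonal to $u_j$ and has nonnegative scalar product with every later $u_i$. On the same arc this product is $\sin(s'-s)$ with $s'\ge s$. For the other later vectors, use $\langle e_k,e_l\rangle\le0\le\langle e_{k+1},e_l\rangle$ for $k<l\le n$. Hence $P_ju_{j-1}=\cos(\omega/m)u_j$. If $j_k$ is the index of $c_k(\omega)$, it follows that
$$P_{j_k}\cdots P_1e_k=\chi c_k(\omega).\tag{4.2}$$

*Step 2: an expanding cycle.* For $1\le j\le N$ and $0<\theta\le1$ define
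$$S_{j,\theta}=\big((1-\theta)\mathrm{Id}+\theta P_j\big)P_{j-1}\cdots P_1,$$
$$T_{j,\theta}(x,y)=(z,z),\qquad z=x+\gamma^{-1}(S_{j,\theta}y-x).$$
These maps are Lipschitz and positively homogeneous. Identify a diagonal point $(p,p)$ with $p$. Then:

- $T_{j_k,1}e_k=\beta e_{k+1}$, by (4.2);
- $T_{j,\gamma}p=P_jp$ for $p\in\mathcal C_{j-1}$;
- $T_{N,1}p=-hp$.

Let $\Phi$ be the result of applying, in this order,
$$T_{j_0,1},\dots,T_{j_{n-1},1},\quad T_{1,\gamma},\dots,T_{N-1,\gamma},\quad T_{N,1}.$$
The middle block maps the diagonal onto the ray through $e_n$ and fixes that ray. Thus, with $Z_0=(e_0,e_0)$, we have $\Phi(Z)=\ell(Z)Z_0$, where $\ell$ is continuous and $\ell(Z_0)=h\beta^n>1$.

Choose $\Lambda>1$ and $0<r\le1/2$ so that $\ell\ge\Lambda$ on the closed ball $\mathcal B$ of radius $r$ about $Z_0$. If a map $\Psi$ is within $r$ of $\Phi$ on $\mathcal B$, then $\Psi(Z)\in\ell(Z)\mathcal B$ for $Z\in\mathcal B$. Consequently, a composition of $k$ positively homogeneous maps of this kind sends $\mathcal B$ to points with $|x|\ge\Lambda^k/2$. It remains to arrange that all late period maps of (2.1) are of this kind.

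*Step 3: the function.* For $0<\nu<1$ let
$$f(x)=\frac12\sum_{j=1}^N\nu^j\operatorname{dist}(x,\mathcal C_j)^2,\qquad\nabla f=\sum_{j=1}^N\nu^j(\mathrm{Id}-P_j).$$
This function is strongly convex, because $\mathcal C_N=\{0\}$. Its gradient is Lipschitz and positively homogeneous. Let $\mathcal G(\tau)$ be its gradient flow, which is nonexpansive.

For $p\in\mathcal C_{j-1}$, the curve $u(\tau)=P_jp+e^{-\tau}(p-P_jp)$ stays in $\mathcal C_{j-1}$, and $P_ju=P_jp$. Hence $|u'+\nu^{-j}\nabla f(u)|\le N\nu|p|$. Monotonicity of $\nabla f$ gives
$$|\mathcal G(\nu^{-j}\tau)p-u(\tau)|\le N\nu\tau|p|.$$
Use $\tau=\nu^{-1/2}$ for a full projection and $\tau=-\log(1-\theta)$ for a partial one. By the semigroup property and nonexpansiveness, there are times $\tau_{j,\theta}(\nu)$ such that $\mathcal G(\tau_{j,\theta})\to S_{j,\theta}$ as $\nu\to0$, uniformly on bounded sets. Fix $\nu$ so small that replacing each $S_{j,\theta}$ by $\mathcal G(\tau_{j,\theta})$ changes $\Phi$ by at most $r/4$ on $\mathcal B$.

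*Step 4: the gain.* First take $\lambda=0$. Let $\alpha=\tau_{j,\theta}/\sigma$ for a time $\sigma$, and then $\alpha=0$ for a time $1/\sigma$. As $\sigma\to0$, Gronwall's inequality shows that the first phase tends to the map $(x,y)\mapsto(x,\mathcal G(\tau_{j,\theta})y)$. In the second phase $x+v/\gamma$ is constant and $v$ decays like $e^{-\gamma t}$. The two phases together therefore tend to $T_{j,\theta}$ with $S_{j,\theta}$ replaced by $\mathcal G(\tau_{j,\theta})$, uniformly on bounded sets.

Concatenate these phases for the factors of $\Phi$. For small $\sigma$ we obtain a periodic step function $\alpha$ whose period map is within $r/2$ of $\Phi$ on $\mathcal B$.

Since $\nabla f$ is globally Lipschitz, the period map depends continuously on $(\alpha,\mu)$ in the $L^1$ norm over one period, uniformly on $\mathcal B$. We may thus make $\alpha$ smooth and positive at a further cost of $r/4$. If $\lambda\to0$, the regularization costs at most $r/4$ in all sufficiently late periods. The period maps are positively homogeneous. By Step 2, trajectories that lie in the interior of $\mathcal B$ at the start of such a period are unbounded. The flow is a homeomorphism, so their initial values at $t_0$ form a nonempty open set.

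For $n=1$, take $N=1$, $\mathcal C_1=\{0\}$, $Z_0=(1,1)$ and $\Phi=T_{1,1}^2$. Then $\Phi(x,y)=h^2xZ_0$, and the same argument applies. □

**Corollary 4.2.** *The relations* (1.4) *hold with $c=A^{-2}$. Moreover, $\gamma_*(\mathbb R^n)\ge2/3$ for $n\ge2$.*

*Proof.* The upper bounds for $\gamma_*$ are Propositions 3.2–3.4. For the lower bounds, use Proposition 4.1 with $\lambda(t)=(1+t-t_0)^{-1/2}$, so that (H2) holds.

For $n=1$, the condition $h>1$ means $\gamma<1/2$. For $n\ge2$, (4.1) holds whenever $h>1/2$, that is, whenever $\gamma<2/3$. It also holds for $h=2(\log n)/n<1$. Indeed, $1+2h\ge e^h$ then gives $h(1+2h)^{n/2}\ge2\log n>1$. The corresponding friction is $1/(1+h)\ge1-h$.

Finally, each example embeds in an infinite-dimensional $H$, after adding $\frac12|\cdot|^2$ on the orthogonal complement. □

In particular, for $n\ge2$ the critical friction cannot be found by testing quadratic functions, which all give convergence for $\gamma>1/2$.

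### 4.2. Necessity of the integral condition

The condition $\int\alpha\lambda=\infty$ is necessary in Propositions 3.2–3.4, if convergence is to hold for every admissible $f$ and $H\ne\{0\}$.

Suppose $\int\mu<\infty$ and take $f=0$, so that $x_*=0$. Choose $T$ such that $\int_T^\infty\mu\le1/9$ and $\gamma\ge1/2$ on $[T,\infty)$. Consider the solution of this linear system with $x(T)=w\ne0$ and $v(T)=0$. Put $M=\max_{[T,t]}|y|$. From $\dot v=-\gamma v-\mu y$ we get $|v|\le M/9$ on $[T,t]$ and $\int_T^t|v|\le2M/9$. Hence $M\le|w|+M/3$, and $|x(t)-w|\le|w|/3$ for all $t\ge T$. This trajectory does not tend to $x_*$.

### 4.3. Comparison with earlier models

The hypotheses of [8, Proposition 3.2] imply those of Proposition 3.2, and all its conclusions are recovered. Our results also admit gains that vanish on intervals, oscillate, or grow arbitrarily fast. For example, $\alpha=e^{t^2}$ and $\lambda=t^{-1}e^{-t^2}\sin^2t$ satisfy (H2) on $[1,\infty)$.

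The sharpness in (1.4) refers to the class (H2). A smooth nonconstant periodic gain violates (1.3), so Proposition 4.1 does not show that $\gamma\ge1$ is needed under the hypotheses of [8].

The results transfer to other extrapolation lengths. Consider
$$\ddot x+a(t)\dot x+b(t)\nabla F_{\lambda(t)}\big(x+\theta(t)\dot x\big)=0,$$
where $\theta>0$ is continuously differentiable and $\int^\infty dt/\theta=\infty$. In the time variable $\int dt/\theta$ this is (1.2), with $\gamma=a\theta-\dot\theta$ and $\alpha=b\theta^2$. The systems obtained in [2] by time scaling and averaging correspond to $\gamma\equiv1$. The papers [2, 10, 11, 12] also give convergence rates for their particular coefficients, which we do not address.

Two questions remain open: the exact value of $\gamma_*(\mathbb R^2)\in[2/3,1)$, and the exact order of $1-\gamma_*(\mathbb R^n)$ between the two bounds in (1.4).

## References

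[1] Alecsa C. D., László S. C.; *Tikhonov regularization of a perturbed heavy ball system with vanishing damping.* SIAM J. Optim., 31(4)(2021): 2921–2954.

[2] Attouch H., Chbani Z., Riahi H.; *Accelerated gradient methods with strong convergence to the minimum norm minimizer: a dynamic approach combining time scaling, averaging, and Tikhonov regularization.* arXiv:2211.10140 (2022).

[3] Attouch H., Czarnecki M.-O.; *Asymptotic control and stabilization of nonlinear oscillators with non-isolated equilibria.* J. Differential Equations, 179(1)(2002): 278–310.

[4] Baillon J.-B.; *Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$.* J. Funct. Anal., 28(1978): 369–376.

[5] Cominetti R., Peypouquet J., Sorin S.; *Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization.* J. Differential Equations, 245(12)(2008): 3753–3763.

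[6] Daniilidis A., David G., Durand-Cartagena E., Lemenant A.; *Rectifiability of self-contracted curves in the Euclidean space and applications.* J. Geom. Anal., 25(2015): 1211–1239.

[7] Daniilidis A., Deville R., Durand-Cartagena E.; *Metric and geometric relaxations of self-contracted curves.* J. Optim. Theory Appl., 182(2019): 81–109.

[8] Hajba T.; *Optimizing second-order differential equation systems.* Electron. J. Differential Equations, 2011(44)(2011): 1–16.

[9] Hundal H. S.; *An alternating projection that does not converge in norm.* Nonlinear Anal., 57(2004): 35–61.

[10] László S. C.; *Solving convex optimization problems via a second order dynamical system with implicit Hessian damping and Tikhonov regularization.* arXiv:2401.02676 (2024).

[11] Li H.-L., He X., Xiao Y.-B.; *Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm.* arXiv:2612.10930 (2026).

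[12] Ma Y.-X., Li H.-L., Xiao Y.-B.; *Strong convergence of a slowly damped primal-dual dynamical system with general time-scaling, Tikhonov regularization and implicit Hessian damping.* arXiv:2611.01538 (2026).

[13] Manselli P., Pucci C.; *Maximum length of steepest descent curves for quasi-convex functions.* Geom. Dedicata, 38(1991): 211–227.
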